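# Quantile Segmentation with Distribution-Free Error Control at the Sharp Detection Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study changes in a quantile of independent, otherwise arbitrary, observations. For this model, Liu and Li (2024) proposed MUSCLE, whose guarantees combine false positive control with Gaussian minimax behaviour up to constants and logarithms. We construct an estimator, QUASAR (**qua**ntile **s**egmentation from **a**nchored **r**egions), that removes these losses. A pilot algorithm searches for segments, and sign tests with a fixed critical value certify them. For every pilot and sample size, the false discovery rate and the probability of overestimating the number $K$ of change points are at most $\alpha$. Given an accurate pilot, consistency holds under an explicit information condition that is necessary, with the same constant, for every piecewise i.i.d. sequence with growing segments. For Gaussian data we determine and attain the exact minimax threshold under this error control, at every quantile level. For the median it equals the parametric threshold, which MUSCLE provably misses by a factor of at least $\pi/2$ in squared signal strength. In the Hausdorff error, $\log n$ is replaced by $\log K$.

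## 1 Introduction

A segmentation method should find weak changes, and it should not mistake a misspecified noise law for a change. Multiscale likelihood methods meet the first demand in parametric models (Frick et al., 2014; Verzelen et al., 2023; Jang and Walther, 2024). Methods built on signs meet the second under very weak assumptions (Vanegas et al., 2022; Fryzlewicz, 2024; Liu and Li, 2024).

Signs, however, discard information. We ask how much power must really be given up for distribution-free error control, and answer the question with sharp constants.

### 1.1 Quantile segmentation model

We use the model of Liu and Li (2024), with locations counted in observations rather than rescaled to $[0,1)$.

**Model 1.** Fix $\beta\in(0,1)$. The variables $Z_1,\dots,Z_n$ are independent, with distribution functions $F_i$. There are unknown integers $0=\tau_0<\dots<\tau_{K+1}=n$ and values $\theta_k\ne\theta_{k-1}$ such that
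$$F_i(\theta_k)=\beta\qquad\text{for }\tau_k<i\le\tau_{k+1}.$$

The $F_i$ may vary within a segment and need not have moments. We call an estimator $\hat K$ *honest* at level $\alpha\in(0,1)$ if $\mathbb P(\hat K>K)\le\alpha$ in every instance of Model 1.

### 1.2 Search and certification

Consider a bump of length $\lambda=o(n)$ and height $\delta\to0$ in standard Gaussian noise, away from the boundary. Take $\beta=1/2$ and write
$$\lambda\delta^2=c\log(n/\lambda).$$
No method detects the bump if $c<2$. The consistency theorem for MUSCLE requires $c>32\pi$. A better analysis cannot close this gap, since any method whose validity uses only the law of the signs fails for $c<\pi$ (Proposition 5). QUASAR is honest and succeeds for every $c>2$.

The logarithm is the cost of finding the bump. Confirming a bump at a known position needs only $\lambda\delta^2\to\infty$. We therefore let a model-based algorithm search and use signs only to confirm. Both steps may use the same data, because under independence a search result that survives the deletion of a small fraction of the data is close to a deterministic one.

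### 1.3 Our contribution and related work

We strengthen the main guarantees of Liu and Li (2024, Theorems 3–5) as follows.

1. **Error control.** QUASAR is honest and has false discovery rate (FDR) at most $\alpha$ under Model 1, whatever search algorithm it uses (Theorem 7).
2. **The exact cost of honesty.** With $I_k$ the information in (3), certification succeeds if $\sum_ke^{-(1-\epsilon)I_k}\to0$. For piecewise i.i.d. data, no honest estimator is consistent unless $\sum_ke^{-(1+\epsilon)I_k}\to0$ (Theorems 1 and 2).
3. **Sharp thresholds.** One pilot covers the signal-to-noise condition of Liu and Li. Another attains the exact minimax threshold (7) for honest estimators in Gaussian noise, for every $\beta$ and every growth rate of $K$ (Theorems 3 and 4).
4. **Localization.** The Hausdorff error is of order $\log(2K)/\Theta^2$ instead of $\log n/\Theta^2$, where $\Theta$ is the smallest quantile jump (Theorem 6).

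The closest methods for Model 1 are MUSCLE and MQS (Vanegas et al., 2022). Our notion of false discovery is that of Li et al. (2016).

The Gaussian boundary in (6) is not our contribution. Jang and Walther (2024) obtained it for simultaneous detection by tests calibrated for Gaussian noise. Davis and Walther (2026) developed an FDR version, which in some regimes detects weaker changes. The nonparametric variants in both papers assume exchangeability within segments, and their optimality results concern the Gaussian variants. Exchangeability also underlies the lower confidence bound on $K$ of Hore and Ramdas (2026). Further error control procedures are given by Jia et al. (2024), Cui et al. (2025) and Wei et al. (2026). To our knowledge, no earlier procedure is honest under Model 1 and reaches the Gaussian boundary.

Several ideas are borrowed. Separating selection from testing goes back to Cox (1975). Checking a selection for stability appears in Dwork and Lei (2009), Meinshausen and Bühlmann (2010) and Thakurta and Smith (2013), and Zrnic and Jordan (2023) use stability for inference after selection. Lemma 8 resembles the hull construction of Kuchibhotla et al. (2024). We avoid a correction for $K$ tests by an intersection–union argument (Berger, 1982). The lower bounds use truncated likelihood ratios, as in Dümbgen and Spokoiny (2001).

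### 1.4 Outline and notation

Section 2 defines the estimator and Section 3 states its properties. Section 4 treats computation and Section 5 the limitations. Proofs are in the Appendix.

Intervals $(a,a']$ consist of integers. Put
$$L_k=\tau_{k+1}-\tau_k,\qquad \lambda_k=\min(L_{k-1},L_k),\qquad \Lambda=\min_kL_k.$$
Let $h(a,a')=aa'/(a+a')$, with value zero if $aa'=0$. We write $\mathrm{kl}(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$, and $\Phi,\varphi$ for the standard normal distribution function and density. In asymptotic statements the law of the data may depend on $n$, while $\alpha$ and $\beta$ are fixed.

## 2 Methodology

The method has a level $\alpha$, an accuracy $\eta\in(0,1/256]$ and a slack $b>0$. Asymptotically, $\eta$ is fixed and $b=b_n\to\infty$, as slowly as desired. The following constants do not depend on $n$:
$$J=4\lceil1/\eta\rceil,\quad p=\frac{\alpha}{6J},\quad q=2\sqrt{\frac{\log(2/p)}{\eta}},\quad d=\Big\lceil\frac4\eta\log\frac1p\Big\rceil,\quad M=\lceil d/\eta\rceil,\quad\nu=4\sqrt\eta .$$

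### 2.1 Local tests at a change point

For an interval $B$ let
$$X_B(\theta)=\sum_{i\in B}\big(\mathbf 1\{Z_i\le\theta\}-\beta\big),$$
which is nondecreasing in $\theta$. A *candidate* $t$ is a sequence of integers $0=t_0<\dots<t_{m+1}=n$. Its segment lengths are $\ell_k=t_{k+1}-t_k$.

For $w\in\{1/J^2,2/J^2,\dots,1\}$, put $B_-=(t_k-\lfloor w\ell_{k-1}\rfloor,t_k]$ and $B_+=(t_k,t_k+\lfloor w\ell_k\rfloor]$. The *$w$-test at $t_k$* accepts if some $\theta\in\mathbb R$ satisfies
$$|X_{B_-}(\theta)|\le q\sqrt{\ell_{k-1}}\quad\text{and}\quad|X_{B_+}(\theta)|\le q\sqrt{\ell_k},\tag{1}$$
and rejects otherwise. The *resolution* $r_k$ is the smallest $w$ whose test rejects, with $r_k=\infty$ if there is none.

### 2.2 The proposed QUASAR

Let $\mathcal S$ consist of the sets obtained from $\{1,\dots,n\}$ by deleting $d$ residue classes modulo $M$. A *pilot* is any measurable map that takes $S\in\mathcal S$ and $Z_S=(Z_i)_{i\in S}$ and either fails or returns a list of nonempty disjoint intervals, called *anchors*.

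A candidate with $m$ change points *fits* a list if the list has $m+1$ members $A_0,\dots,A_m$ and
$$A_k\subseteq(t_k,t_{k+1}],\qquad|A_k|\ge2\eta\ell_k,\qquad k=0,\dots,m.$$
It is *certified* if the following hold.

- **(C1)** It fits the output of the pilot for every $S\in\mathcal S$.
- **(C2)** $\sum_{k\in D}r_k\le1-2\eta$ for every set $D$ of at most $J$ consecutive indices in $\{1,\dots,m\}$.
- **(C3)** $r_k>1/2$ for at most $\alpha m/2$ indices $k$.

All certified candidates have the same number of change points, and $\hat K$ is this number. If none is certified, $\hat K=0$.

To choose the locations when $m=\hat K\ge1$, put $x=\log(6m)+b$. A candidate *has slope* $\zeta>0$ if, for each $k$, there are $c\in\mathbb R$ and $s\in\{-1,1\}$ with
$$sX_{(t_k-j,t_k]}(c)\ge\frac{\zeta j}2-\frac x\zeta\quad(j\le\ell_{k-1}),\qquad -sX_{(t_k,t_k+j]}(c)\ge\frac{\zeta j}2-\frac x\zeta\quad(j\le\ell_k).\tag{2}$$
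The slopes of a candidate form an interval $(0,\zeta_{\max}]$. QUASAR returns a certified candidate $\hat\tau$ with the largest $\zeta_{\max}$.

### 2.3 Two pilots

We describe each pilot for a sequence $Z_1,\dots,Z_n$. On $Z_S$ it is applied to the ordered subsequence, and each anchor is mapped back to the smallest interval containing its original indices. A pilot fails if its construction is undefined.

**The sign pilot** is a version of MQS. Choose a candidate with the fewest change points such that each segment admits a $\theta$ with
$$|X_B(\theta)|\le\sqrt{|B|/2}\,\Big\{(1+\nu)\sqrt{\log(n/|B|)}+b/2\Big\}$$
for all its subintervals $B$. A segment with midpoint $c$ and length $\ell$ gives the anchor $(\lceil c-\nu\ell/2\rceil,\lfloor c+\nu\ell/2\rfloor]$.

**The Gaussian pilot** uses the inflated scale estimate
$$\hat\sigma=(1+\nu/2)\,\frac{\operatorname{median}_i|Z_{2i}-Z_{2i-1}|}{\sqrt2\,\Phi^{-1}(3/4)}.$$
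A *window* with centre $c$ has two arms, $(c-a,c]$ and $(c,c+a']$. Its CUSUM is $\sqrt{h(a,a')}$ times the difference of the two arm means.

A *probe* is one window, or two disjoint windows, with all arms of length at least $\gamma D$. Here $\gamma=\nu^4/168$, and the *span* $D$ is the length of the smallest interval containing the probe. A probe is *significant* if the Euclidean norm of its CUSUMs exceeds
$$\hat\sigma\Big\{(1+\nu)\sqrt{2\log(n/D)}+b/2\Big\}.$$

Given a candidate $t$, a *window at $t_k$* has centre $t_k$ and arm lengths $a\le\ell_{k-1}$, $a'\le\ell_k$. Its *weight* is $h(a,a')/h(\ell_{k-1},\ell_k)$. The candidate is *plausible* if the following hold.

- **(P1)** A probe is not significant if it lies within at most three consecutive segments of $t$ and each of its windows lies within one segment.
- **(P2)** A probe is significant if its windows are at one change point of $t$, or at two consecutive ones, and have total weight at least $1-2\nu$.

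If plausible candidates exist and all have the same number of segments, the anchor $A_k$ is the intersection of their $k$-th segments.

## 3 Statistical Properties

### 3.1 Consistency and localization rates

Let $\kappa_k(\theta)=\min_{\tau_k<i\le\tau_{k+1}}\mathrm{kl}(\beta,F_i(\theta))$. The *information* of the $k$-th change point is
$$I_k=\inf_{\theta\text{ between }\theta_{k-1}\text{ and }\theta_k}\big\{L_{k-1}\kappa_{k-1}(\theta)+L_k\kappa_k(\theta)\big\},\tag{3}$$
where the endpoints are included. For piecewise i.i.d. data, this is the Kullback–Leibler cost of giving the two adjacent segments a common $\beta$-quantile.

A pilot is *accurate* if the true segmentation $\tau$ satisfies (C1) with probability tending to one. It only has to find a small fixed fraction of each segment.

**Theorem 1 (Certification bound).** There is $C=C(\alpha,\beta,\eta)$ such that, for every pilot and every instance of Model 1 with $\Lambda\ge C$,
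$$\mathbb P(\hat K\ne K)\le\mathbb P(\tau\text{ is not certified})\le\mathbb P(\tau\text{ violates (C1)})+C\Big(\sum_{k=1}^Ke^{-(1-5\eta)I_k}\Big)^{1/2}.$$

The last term contains no price for searching among $n$ positions. Its exponent cannot be improved.

**Theorem 2 (Necessity).** Assume Model 1 with identically distributed observations within each segment and $\Lambda\to\infty$. Fix $\epsilon>0$, put $V_n=\sum_ke^{-(1+\epsilon)I_k}$, and let $\tilde K$ be any estimator that is honest at level $\alpha$.

1. If $\liminf V_n>0$, then $\limsup\mathbb P(\tilde K\ge K)<1$.
2. If $V_n\to\infty$, then $\limsup\mathbb P(\tilde K\ge K)\le\alpha$.

For any given sequence of laws, the constant pilot returning its true segments is accurate. Theorems 1, 2 and 7 are therefore sharp for each such sequence individually.

We turn to the pilots of Section 2.3. Following the detectability condition in the introduction of Liu and Li (2024), let
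$$\xi_k=\min_{\tau_{k-1}<i\le\tau_{k+1}}\Big|F_i\Big(\frac{\theta_{k-1}+\theta_k}2\Big)-\beta\Big|,\qquad\Theta=\min_k\xi_k.\tag{4}$$
For Gaussian observations with common variance $\sigma^2$, the *energy* of a change point (Verzelen et al., 2023) is
$$\mathcal E_k=\sigma^{-1}|\theta_k-\theta_{k-1}|\sqrt{h(L_{k-1},L_k)}.$$

**Theorem 3 (Model selection consistency).** Fix $\epsilon>0$, and let $\eta$ be sufficiently small in terms of $\epsilon$.

(i) Assume Model 1 and, for all $k$,
$$\sqrt{\lambda_k}\,\xi_k\ge(1+\epsilon)\Big\{\sqrt{\log(n/\lambda_k)}+\sqrt{\log K}+b_n\Big\}.\tag{5}$$
Then the sign pilot is accurate.

(ii) Assume Gaussian observations with an unknown common variance, $\Lambda\to\infty$ and, for all $k$,
$$\mathcal E_k\ge(1+\epsilon)\Big\{\sqrt{2\log(n/\lambda_k)}+\sqrt{2\log K}+b_n\Big\}.\tag{6}$$
Then the Gaussian pilot is accurate.

In case (i), and in case (ii) with $\beta=1/2$, $\tau$ is certified with probability tending to one. In particular, $\mathbb P(\hat K=K)\to1$.

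**Remark 1.** When $n/\Lambda\to\infty$, Liu and Li require $\min_k\sqrt{\lambda_k}\xi_k\ge c\sqrt{\log(n/\Lambda)}$ with $c>2$. Since $K\le n/\Lambda$, this implies (5) for small $\epsilon$ and slowly growing $b_n$. So does their condition for bounded $n/\Lambda$. Unlike their theorem, ours does not need $\alpha\to0$.

For the minimax statement, let $\mathcal G_n(\lambda,\bar K,E)$ be the set of Gaussian instances with $\sigma=1$, $K\le\bar K$, $\Lambda\ge\lambda$ and all $\mathcal E_k\ge E$. Here $\lambda$ is an integer. Put $N=n/\lambda$ and
$$E^*=\max\Big\{\sqrt{2\log N}+\sqrt{2\log\bar K},\ \sqrt{2e_\beta^{-1}\log\bar K}\Big\},\qquad e_\beta=\frac{\varphi(\Phi^{-1}(\beta))^2}{\beta(1-\beta)}.\tag{7}$$

**Theorem 4 (Exact threshold for honest estimators).** Let $N\to\infty$, $2\le\bar K\le N$ and $\lambda/\log N\to\infty$. If $\beta=1/2$, the last condition may be weakened to $\lambda\to\infty$. Fix $\epsilon\in(0,1)$.

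(i) If $E\ge(1+\epsilon)E^*$, then QUASAR with the Gaussian pilot, sufficiently small $\eta$ and $b_n=o(\sqrt{\log N})$ satisfies $\sup_{\mathcal G_n}\mathbb P(\hat K\ne K)\to0$.

(ii) If $E\le(1-\epsilon)E^*$, then every honest estimator satisfies $\liminf_n\sup_{\mathcal G_n}\mathbb P(\tilde K\ne K)>0$.

**Remark 2.** The first term in (7) is needed even if the noise is known to be Gaussian. The second is the price of honesty. It never dominates when $e_\beta\ge1/4$, which holds for $\beta$ between about $0.06$ and $0.94$. For more extreme quantiles it dominates when change points are dense.

Call $\tilde K$ *sign-honest* if $\mathbb P(\tilde K>0)\le\alpha$ whenever the indicators $\mathbf 1\{Z_i\le0\}$ are i.i.d. Bernoulli$(1/2)$, even if the $Z_i$ are dependent. MUSCLE and MQS for the median are sign-honest, because feasibility of the zero function depends only on these indicators.

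**Proposition 5 (The limit of sign methods).** Take $N'\asymp n/\lambda\to\infty$ disjoint intervals of length $\lambda$ in the middle third of $(0,n]$. Let $P_j$ be standard Gaussian noise plus a bump of height $\delta$ on the $j$-th interval. If
$$\lambda\,\mathrm{kl}(\Phi(\delta),1/2)\le(1-\epsilon)\log(n/\lambda),$$
then every sign-honest estimator has $\min_jP_j(\tilde K>0)\le\alpha+o(1)$.

As $\delta\to0$, $\mathrm{kl}(\Phi(\delta),1/2)\sim\delta^2/\pi$, which gives the constant $\pi$ of Section 1.2. This divergence is also at most $\log2$. Sign-honest methods therefore need $\lambda\gtrsim\log n$ however high the bump, whereas Theorem 3(ii) allows any $\lambda\to\infty$.

**Theorem 6 (Localization).** Assume Model 1 with $K\ge1$ and $\Theta>0$. For every pilot, with probability at least $\mathbb P(\tau\text{ is certified})-e^{-b}$,
$$\hat K=K\quad\text{and}\quad\max_k|\hat\tau_k-\tau_k|\le\frac{6\{\log(6K)+b\}}{\eta^2\Theta^2}.$$

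This bounds the Hausdorff distance. For Gaussian noise and jumps of size $\delta\lesssim\sigma$, the order $\sigma^2\log(2K)/\delta^2$ is the minimax one (Verzelen et al., 2023).

### 3.2 Control of false positives

Following Li et al. (2016), $\hat\tau_k$ is a false discovery if no true change point lies in the real interval $[\frac{\hat\tau_{k-1}+\hat\tau_k}2,\frac{\hat\tau_k+\hat\tau_{k+1}}2)$. Let FD be the number of false discoveries.

**Theorem 7 (Error control).** Under Model 1, for every $n$ and every pilot,
$$\mathbb E\Big[\frac{\mathrm{FD}}{\max(\hat K,1)}\Big]\le\alpha\qquad\text{and}\qquad\mathbb E\Big[\frac{(\hat K-K)_+}{\max(\hat K,1)}\Big]\le\mathbb P(\hat K>K)\le\alpha.$$

**Remark 3.** The first bound implies the one with denominator $\hat K+1$ used by Liu and Li. They also state a geometric tail for $\hat K-K$, and an overestimation rate that decreases with $K$. We prove no analogue of those two statements, and we use no result of their paper.

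**Remark 4.** One may run both pilots at level $\alpha/2$ and keep the output with more change points. Adding the error bounds preserves Theorem 7. The count is then correct with probability at least $1-\alpha/2-o(1)$ whenever either run is consistent.

## 4 Algorithm and Implementation

For fixed $\alpha$ and $\eta$, QUASAR runs in polynomial time. It calls the pilot $\binom Md$ times, a number independent of $n$.

The resolution and the largest slope at $t_k$ depend only on $(t_{k-1},t_k,t_{k+1})$, and are found by inspecting at most $n+1$ thresholds. Certified candidates are thus paths in a layered graph. A vertex records $k$, two consecutive locations, the last $J-1$ resolutions and the number of resolutions above $1/2$. Maximizing the slope is a bottleneck path problem on this graph.

The sign pilot can be computed greedily, since its constraint is inherited by subintervals. Conditions (P1) and (P2) involve at most four consecutive points of a candidate. Dynamic programming therefore gives the possible numbers of change points of plausible candidates and the extreme values of each $t_k$, hence the anchors.

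## 5 Discussion

The cost of honest quantile segmentation separates into a search problem, which may exploit any model, and a certification problem governed by (3). For the median of Gaussian data, certification adds nothing to first order.

There are three limitations. First, the constants and the degree of the running time are large, so the construction shows what is attainable and is not a practical replacement for MUSCLE. Second, our consistency results, like those for MUSCLE, require every change to be detectable. A borderline change can make QUASAR return nothing, whereas the methods of Jang and Walther (2024) and Davis and Walther (2026) tolerate such changes. Third, the information condition is shown to be necessary only for piecewise i.i.d. data.

## Appendix A: Proofs

Constants $C$ depend at most on $\alpha,\beta,\eta$ and may change from line to line. For $\tau_k<i\le\tau_{k+1}$ put $W_i=\mathbf 1\{Z_i\le\theta_k\}-\beta$. These variables are i.i.d. and centred.

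We use three standard inequalities (see Boucheron et al., 2013).

- **Hoeffding's inequality, maximal form.** Let $S_j$ be the partial sums of independent centred variables, each with range of length at most one. Since $e^{sS_j-s^2j/8}$ is a supermartingale, for $a,y>0$,
$$\mathbb P\big(\max_{j\le m}S_j\ge y\big)\le e^{-2y^2/m},\qquad\mathbb P(\exists j:S_j\ge aj+y)\le e^{-8ay}.\tag{8}$$
- **Bounded differences.** Suppose a function of $M$ independent arguments changes by at most one when one argument changes. Then each of its one-sided deviations of size $y$ from the mean has probability at most $e^{-2y^2/M}$.
- **Gaussian concentration.** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $y$ with probability at most $e^{-y^2/2}$.

### A.1 Technical results

**Lemma 8.** Let $g(S,Z_S)$ take values in a finite set of reals. There is a deterministic $g^*$ in this set, depending on the law of $Z$, such that
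$$\mathbb P\Big(\min_{S\in\mathcal S}g(S,Z_S)\le g^*\le\max_{S\in\mathcal S}g(S,Z_S)\Big)\ge1-2p.$$

*Proof.* View the data as $M$ independent residue classes. Let $U_v=\{\min_Sg>v\}$ and $U'_v=\{\max_Sg\le v\}$. Two samples that differ in at most $d$ classes agree on some $S\in\mathcal S$. Hence $U_v$ and $U'_v$ are at Hamming distance more than $d$.

If both are nonempty, apply the bounded difference inequality to the distance from $U_v$. (For measurability, approximate $U_v$ by compact subsets.) If the mean distance is at least $d/2$, this bounds $\mathbb P(U_v)$, and otherwise it bounds $\mathbb P(U'_v)$. Thus
$$\min\{\mathbb P(U_v),\mathbb P(U'_v)\}\le e^{-d^2/(2M)}\le e^{-\eta d/4}\le p.$$
Let $g^*$ be the smallest value with $\mathbb P(U_{g^*})\le p$. If it has a predecessor $v$, then $\mathbb P(U_v)>p$, so $\mathbb P(\max_Sg<g^*)=\mathbb P(U'_v)\le p$. If it has none, that event is empty. ∎

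Write $y\in(0,1)$ as $y=\beta e^s/(1-\beta+\beta e^s)$. Then
$$\kappa:=\mathrm{kl}(\beta,y)=\log(1-\beta+\beta e^s)-\beta s.$$
This function of $s$ is of order $\min(s^2,|s|)$, so
$$|s|\le C(\kappa+\sqrt\kappa).\tag{9}$$

**Lemma 9.** If $\Lambda\ge C$, then for the candidate $\tau$ each $w$-test at $\tau_k$ accepts with probability at most $Ce^{-(1-2\eta)wI_k}$.

*Proof.* Suppose $\theta_{k-1}<\theta_k$; otherwise exchange the two arms. Put
$$f_-(\theta)=\mathbb P\big(X_{B_-}(\theta)\le q\sqrt{L_{k-1}}\big),\qquad f_+(\theta)=\mathbb P\big(X_{B_+}(\theta)\ge-q\sqrt{L_k}\big).$$
Take $\theta\in[\theta_{k-1},\theta_k]$. Write $L=L_{k-1}$, and let $y\ge\beta$ be the minimum of $F_i(\theta)$ over the left segment, so that $\kappa=\kappa_{k-1}(\theta)$. If $y<1$, Chernoff's bound with the parameter $s$ above gives
$$f_-(\theta)\le\exp\big(sq\sqrt L-\lfloor wL\rfloor\kappa\big).$$
For $L\ge C$ we have $\lfloor wL\rfloor\ge(1-\eta/2)wL$. By (9) and $w\ge J^{-2}$, we also have $sq\sqrt L\le\eta wL\kappa/2+C$. Hence $f_-(\theta)\le Ce^{-(1-\eta)wL\kappa}$. If $y=1$, then $f_-(\theta)=0$ for $L\ge C$. The same argument bounds $f_+$, so
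$$f_-(\theta)f_+(\theta)\le\omega:=Ce^{-(1-\eta)wI_k}.$$
This extends to all real $\theta$. For $\theta<\theta_{k-1}$, use $f_+(\theta)\le f_+(\theta_{k-1})$ and $\kappa_{k-1}(\theta_{k-1})=0$. The case $\theta>\theta_k$ is symmetric.

Let $Y$ be the smallest $\theta$ with $X_{B_+}(\theta)\ge-q\sqrt{L_k}$. For $L_k\ge C$ it is an order statistic of the right arm, and its distribution function is $f_+$. Acceptance implies $X_{B_-}(Y)\le q\sqrt{L_{k-1}}$. The arms are independent and $\mathbb P(f_+(Y)\le u)\le u$. So, for $0<\omega<1$, the acceptance probability is at most
$$\mathbb Ef_-(Y)\le\int_0^1\min(1,\omega/u)\,du=\omega\big(1+\log(1/\omega)\big)\le C\omega^{1-\eta}.$$
The case $\omega\ge1$ is trivial, and $\omega=0$ follows by taking a limit. ∎

**Lemma 10.** Let the likelihood ratios $R_j=dQ_j/dP$ be independent under $P$, and suppose $Q_j(R_j>B_j)\le\omega$ for all $j$. Put $V=\sum_jB_j^{-1}$ and $\pi_j=(VB_j)^{-1}$. Then, for every event $A$,
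$$\sum_j\pi_jQ_j(A)\le\omega+P(A)+\sqrt{P(A)/V}.$$

*Proof.* Under $P$, the variable $T=\sum_j\pi_jR_j\mathbf 1\{R_j\le B_j\}$ has mean at most one and variance at most $\sum_j\pi_j^2B_j=1/V$. The left side is at most $\omega+\mathbb E_P[T\mathbf 1_A]$. Apply Cauchy–Schwarz to $(T-\mathbb E_PT)\mathbf 1_A$. ∎

**Lemma 11.** Any two plausible candidates $t$ and $t'$ have the same number of change points. Their $k$-th segments share at least $\nu\ell_k/2$ points, where $\ell_k=t_{k+1}-t_k$.

*Proof.* Put $R=6/\nu^2$. Call a window at $t_k$ *free* if it has weight zero or lies within one segment of $t'$.

*Step 1: free windows have small weight.* We claim the following.

- **(F1)** A free window has weight at most $1-\nu$.
- **(F2)** Suppose $\ell_{k-1},\ell_{k+1}\ge\ell_k/R$. Two disjoint free windows at $t_k$ and $t_{k+1}$, lying within three consecutive segments of $t'$, have total weight at most $1-\nu$.

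Suppose one of these fails. For a window at $t_j$, let $\ell=\min(\ell_{j-1},\ell_j)$, so that $\ell/2\le h(\ell_{j-1},\ell_j)\le\ell$. If an arm is shorter than $\nu\ell/4$, discard the window, whose weight is at most $\nu/2$. Otherwise cut its longer arm to length at most $\lceil2\ell/\nu\rceil$. This raises the reciprocal weight by at most $\nu/2$, and so lowers the weight by at most $\nu/2$.

The remaining total weight exceeds $1-2\nu$. If one window remains, each arm is at least $\nu^2/24$ times the span. If two remain, the arms have length at least $\nu\ell_k/(4R)$ and the span is at most $7\ell_k/\nu$, a ratio of at least $\gamma$. In both cases we have a probe. It is significant by (P2) for $t$ and not significant by (P1) for $t'$, a contradiction.

*Step 2: propagation.* Let $t$ and $t'$ have $m$ and $m'$ change points, and set $t'_k=n$ for $k>m'$. Let $u_k$ be $(t'_k-t_k)/\ell_k$ clipped to $[0,1]$, so $u_0=0$. For $1\le k\le m$, take the window at $t_k$ with arm lengths $(1-u_{k-1})\ell_{k-1}$ and $u_k\ell_k$, and let $w_k$ be its weight. If $w_k>0$, the window lies in $(t'_{k-1},t'_k]$, so it is always free. In that case
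$$\frac1{w_k}=\frac{\rho}{1-u_{k-1}}+\frac{1-\rho}{u_k},\qquad\rho=\frac{\ell_k}{\ell_{k-1}+\ell_k}.\tag{10}$$
We prove by induction that
$$u_k\le w_k+\nu/4,\qquad\text{and}\qquad u_k\le\nu/4\ \text{ if }\ \ell_{k-1}<\ell_k/R.\tag{11}$$
Put $z=1-u_{k-1}$. The induction hypothesis and (F1), or $u_0=0$, give $z\ge3\nu/4$. We may assume $u_k>0$.

If $\ell_k<\ell_{k-1}/R$, then (10) gives $u_k-w_k\le\rho/z\le4/(3\nu R)\le\nu/4$. The second assertion is vacuous.

Otherwise we claim $z\ge w_k+3\nu/4$. If $u_{k-1}\le\nu/4$, this follows from (F1). If not, then $k\ge2$, and (11) at $k-1$ gives $\ell_{k-2}\ge\ell_{k-1}/R$. So (F2) applies to the windows at $t_{k-1}$ and $t_k$, and
$$z\ge1-w_{k-1}-\nu/4\ge w_k+3\nu/4.$$
By (10), $w_k$ is a weighted harmonic mean of $z$ and $u_k$, so $u_k\le w_k$. Moreover,
$$\frac{1-\rho}{u_k}\ge\frac1{w_k}-\frac1z\ge\frac{3\nu}4.$$
If $\ell_{k-1}<\ell_k/R$, this yields $u_k\le4/(3\nu R)\le\nu/4$. This proves (11).

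If $m\ge1$, we obtain $u_m<1$, so $t'_m<n$ and $m'\ge m$. Exchanging $t$ and $t'$ gives $m'=m$.

*Step 3: overlap.* Let $v_k$ be $(t_{k+1}-t'_{k+1})/\ell_k$ clipped to $[0,1]$, so $v_m=0$. The $k$-th segments share at least $(1-u_k-v_k)\ell_k$ points.

For $k<m$, Step 2 run from right to left gives $v_k\le w'_{k+1}+\nu/4$, and $v_k\le\nu/4$ if $\ell_{k+1}<\ell_k/R$. Here $w'_{k+1}$ is the weight of a free window at $t_{k+1}$, which lies in $(t'_{k+1},t'_{k+2}]$ if its weight is positive.

By (F1), $u_k,v_k\le1-3\nu/4$. If either is at most $\nu/4$, then $u_k+v_k\le1-\nu/2$. Otherwise (F2) applies to the windows of weights $w_k$ and $w'_{k+1}$, and gives the same bound. ∎

### A.2 Proofs of the results in Section 3.1

**Proof of Theorem 1.** If $\tau$ is certified, then $\hat K=K$. Put $V=\sum_ke^{-(1-5\eta)I_k}$. We may assume $K\ge1$ and $V\le1$.

Suppose (C2) fails for $\tau$ on a set $D$. The numbers $v_k=\min(r_k-J^{-2},1)$, $k\in D$, are multiples of $J^{-2}$ with sum at least $1-2\eta-1/J\ge1-3\eta$. Decrease them along the grid, if necessary, until their sum lies in $[1-3\eta,1]$. For each $v_k>0$, the $v_k$-test accepts, because $v_k<r_k$.

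Fix such a vector $(v_k)$. Since $v_k+v_{k+1}\le1$, its tests use disjoint sets of observations. By Lemma 9, they all accept with probability at most
$$C\exp\Big\{-(1-2\eta)\sum_{k\in D}v_kI_k\Big\}\le C\max_{k\in D}e^{-(1-5\eta)I_k}.$$
There are at most $(J^2+1)^J$ vectors for each $D$, and each $k$ belongs to at most $J^2$ sets $D$. So (C2) fails with probability at most $CV$.

If $r_k>1/2$, the $\frac12$-test accepts. By Markov's inequality and Lemma 9, (C3) fails with probability at most $(2/\alpha)\max_kCe^{-(1-2\eta)I_k/2}\le C\sqrt V$. ∎

**Proof of Theorem 2.** For each $k$ with $I_k<\infty$, choose $\theta$ at which the expression in (3) has a value $D_k\le I_k+1$. Define $Q_k$ by reweighting the law of every observation in the two adjacent segments: by $\beta/F_i(\theta)$ on $\{Z_i\le\theta\}$, and by $(1-\beta)/(1-F_i(\theta))$ on the complement. Then $Q_k$ satisfies Model 1 with at most $K-1$ change points. Honesty gives $Q_k(A)\ge1-\alpha$ for $A=\{\tilde K<K\}$.

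Under $Q_k$, the variable $\log(dQ_k/d\mathbb P)$ has mean $D_k$. By (9), its variance is at most $C(D_k+D_k^2/\Lambda)$. For $y>0$, put $B_k=\exp\{(1+\epsilon)(I_k+1)+y\}$. Chebyshev's inequality gives
$$Q_k\Big(\frac{dQ_k}{d\mathbb P}>B_k\Big)\le\frac{C(D_k+D_k^2/\Lambda)}{(\epsilon D_k+y)^2}\le\frac C{\epsilon y}+\frac C{\epsilon^2\Lambda}=:\omega.$$
Keep the even or the odd indices, whichever carry at least half of $V_n$. Their likelihood ratios are independent under $\mathbb P$, so Lemma 10 yields
$$1-\alpha\le\omega+\mathbb P(A)+\big\{2e^{1+\epsilon+y}\,\mathbb P(A)/V_n\big\}^{1/2}.$$
For the first assertion, fix $y$ so large that eventually $\omega<(1-\alpha)/2$. For the second, let $n\to\infty$ and then $y\to\infty$. ∎

**Proof of Theorem 3.** In both cases $\Lambda\to\infty$; in case (i) this follows from $\xi_k\le1$. Each $S$ omits at most $\eta L_k+d\le2\eta L_k$ points of the $k$-th segment. So, for small $\eta$ and large $n$, every subsequence satisfies (5), respectively (6), with $\epsilon/2$ in place of $\epsilon$.

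Since $|\mathcal S|$ is bounded, it suffices to treat one subsequence, for which we keep the notation $n,\tau_k,L_k,\lambda_k$. We show that, with probability tending to one, the pilot puts exactly one anchor in each true segment, of length at least $\nu^2L_k/4=4\eta L_k$. In the original indices this gives (C1).

*The sign pilot.* First, with probability tending to one, all intervals $B$ satisfy
$$\Big|\sum_{i\in B}W_i\Big|\le\sqrt{|B|/2}\,\Big\{(1+\nu)\sqrt{\log(n/|B|)}+b/2\Big\}.\tag{12}$$
To see this, fix a small $\rho>0$ and consider lengths $|B|\in(H/2,H]$ with $H=n2^{-j}$. Round both endpoints down to multiples of $\lceil\rho H\rceil$. The sum over $B$ becomes a sum over a grid interval of length at most $(1+2\rho)|B|$, plus or minus two sums that start at grid points and have length at most $\rho H\le2\rho|B|$.

There are $O_\rho(2^j)$ relevant grid intervals and grid points. Apply the first bound in (8) to each, with exponent $x_j=(1+\rho)j\log2+b^2/16$. The failure probabilities sum to $O_\rho(e^{-b^2/16})$. Outside these events, the left side of (12) is at most
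$$\big(\sqrt{1+2\rho}+2\sqrt{2\rho}\big)\sqrt{|B|x_j/2}.$$
As $j\log2\le\log(n/|B|)$, this proves (12) for $\rho$ small in terms of $\nu$. On this event $\tau$ is feasible, so the pilot's candidate $t$ has at most $K$ change points.

Next let $g_k=\lfloor(1/2-\nu)\lambda_k\rfloor$ and $c=(\theta_{k-1}+\theta_k)/2$. On the two intervals of length $g_k$ adjacent to $\tau_k$, the means of $X_B(c)$ have opposite signs and absolute value at least $g_k\xi_k$. By (8), with probability at least $1-2e^{-b^2/16}$, none of these $2K$ sums deviates towards zero by more than $\sqrt{g_k/2}\,(\sqrt{\log K}+b/4)$. For small $\eta$ and large $n$, (5) gives
$$\sqrt{2g_k}\,\xi_k>(1+\nu)\sqrt{\log(n/g_k)}+\sqrt{\log K}+3b/4.$$
By monotonicity in $\theta$, no $\theta$ then satisfies the pilot's constraint on both intervals. Hence $t$ has a change point at distance less than $g_k$ from each $\tau_k$. These neighbourhoods are disjoint, so $t$ has exactly $K$ change points, with $|t_k-\tau_k|<g_k$.

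The midpoint of the $k$-th segment of $t$ thus lies in the true segment, at least $\nu L_k$ from its ends, and $2\nu L_k\le\ell_k\le2L_k$. The anchor lies in the true segment and has length at least $2\nu^2L_k-2\ge\nu^2L_k/4$.

*The Gaussian pilot.* By scale invariance, let $\sigma=1$. At most $K=o(n)$ of the differences defining $\hat\sigma$ straddle a change, so $1\le\hat\sigma\le1+\nu$ with probability tending to one.

For an interval $U$ and $a>0$, consider the largest CUSUM norm of the noise over all probes in $U$ with arms of length at least $a$. It is 1-Lipschitz, because the CUSUMs of a probe are orthonormal linear forms. Each CUSUM is at most $4/\sqrt a$ times the largest absolute partial sum on $U$. By Doob's inequality, the maximum therefore has mean at most $12\sqrt{|U|/a}$.

A probe with span in $(H/2,H]$, $H=n2^{-j}$, lies in one of $2^j$ fixed intervals of length at most $3H$, and its arms have length at least $\gamma H/2$. The probes in (P1) for $\tau$ carry no signal. By Gaussian concentration, $\tau$ violates (P1) with probability at most
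$$o(1)+\sum_{j\ge0}2^j\exp\Big\{-\tfrac12\big((1+\nu)\sqrt{2j\log2}+b/2-C\big)^2\Big\}\to0.$$

Now take a probe in (P2) for $\tau$ with a window at $\tau_k$. Its span satisfies $\lambda_k\le D\le\lambda_k/\gamma$. The upper bound holds because one arm has length at most $\lambda_k$. For two windows, the lower bound holds because the span covers a segment adjacent to $\tau_k$. For one window, it follows from $a+a'\ge4h(a,a')\ge2(1-2\nu)\lambda_k$.

All such probes thus lie within $\lambda_k/\gamma$ of $\tau_k$ and have arms of length at least $\gamma\lambda_k$. By a union bound over $k$, their noise norms are all at most $\sqrt{2\log K}+b/4$ with probability tending to one. Their signal norm is at least $\sqrt{1-2\nu}\,\mathcal E_k$, where $\tau_k$ is the centre with the smaller energy. For small $\eta$ and large $n$, (6) gives
$$\sqrt{1-2\nu}\,\mathcal E_k-\sqrt{2\log K}-b/4>(1+\nu)\Big\{(1+\nu)\sqrt{2\log(n/\lambda_k)}+b/2\Big\}.$$
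Since $D\ge\lambda_k$, all these probes are significant. So $\tau$ is plausible with probability tending to one.

On that event, Lemma 11 shows that there are $K+1$ anchors, each inside its true segment. The intersection of finitely many intervals equals the intersection of two of them. Apply Lemma 11 to these two candidates, and then to one of them and $\tau$. This gives $|A_k|\ge(\nu/2)^2L_k$.

*Certification.* Return to the full sample. By Theorem 1 it suffices to show $\sum_ke^{-I_k/2}\to0$.

In case (i), for each $\theta$ in (3), one of the two segments has $|F_i(\theta)-\beta|\ge\xi_k$ throughout. Pinsker's inequality gives $I_k\ge2\lambda_k\xi_k^2\ge2\log K+2b^2$, which suffices.

In case (ii), the square $[-y,y]^2$ contains the disc of radius $|y|$, so $(2\Phi(y)-1)^2\ge1-e^{-y^2/2}$. Consequently,
$$\mathrm{kl}\big(\tfrac12,\Phi(y)\big)=-\tfrac12\log\big\{1-(2\Phi(y)-1)^2\big\}\ge y^2/4.$$
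Minimizing the resulting quadratic in (3) and using (6), we get
$$I_k\ge\mathcal E_k^2/4\ge2\min\{\log(n/\lambda_k),\log K\}+b^2/4.$$
Hence $\sum_ke^{-I_k/2}\le e^{-b^2/8}\sum_k(\lambda_k/n+1/K)\le2e^{-b^2/8}\to0$. ∎

**Proof of Theorem 4.** The classes are nested, so we may take $E=(1\pm\epsilon)E^*$. Let $\psi(y)=\mathrm{kl}(\beta,\Phi(\Phi^{-1}(\beta)+y))$. It increases with $|y|$ on each side of zero, and $\psi(y)\sim e_\beta y^2/2$ as $y\to0$.

(i) Take any sequence in $\mathcal G_n$. It eventually satisfies (6) with $\epsilon/2$, so the pilot is accurate. For $\beta=1/2$, Theorem 3 finishes the proof.

For general $\beta$, reducing a jump until its energy equals $E$ can only reduce its information. The reduced jump is at most $E\sqrt{2/\lambda}\to0$. Thus $I_k\ge(1-o(1))e_\beta E^2/2$, uniformly in $k$. Since $\log\bar K\le e_\beta(E^*)^2/2$ and $E^*\to\infty$, the sum in Theorem 1 tends to zero whenever $(1-5\eta)(1+\epsilon)^2>1$.

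(ii) Passing to subsequences, we may assume that the same term of (7) is always the maximum, and that $\bar K$ is bounded or tends to infinity.

*The second term is the maximum.* Then $\beta\ne1/2$ and $\bar K\to\infty$. Place $K=\min(\bar K,\lfloor N\rfloor-1)$ change points at multiples of $\lambda$, with jumps $\delta=E\sqrt{2/\lambda}\to0$. This instance is in $\mathcal G_n$. For $k<K$,
$$I_k\le\lambda\{\psi(\delta/2)+\psi(-\delta/2)\}=(1+o(1))(1-\epsilon)^2\log\bar K.$$
By Theorem 2, the error probability is at least $1-\alpha-o(1)$.

*The first term is the maximum.* Fix a large integer $R$ and form $N'=\lfloor N/(2R+1)\rfloor$ consecutive slots of length $(2R+1)\lambda$. Each slot may carry a bump of height $\mu/\sqrt\lambda$ on its middle $\lambda$ points, where
$$\mu=E\sqrt{1+1/R}\le(1-\epsilon/2)\big(\sqrt{2\log N}+\sqrt{2\log\bar K}\big).$$
Every signal with at most $\bar K/2$ bumps belongs to $\mathcal G_n$.

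If $\bar K$ is bounded, apply Lemma 10 to the zero signal and the $N'$ single-bump signals, with $B_j=\exp(\mu^2/2+\mu^{3/2})=o(N')$ and $\omega=\Phi(-\sqrt\mu)\to0$. The total variation distance between the zero signal and the uniform mixture tends to zero. So the worst error probability is at least $1/2-o(1)$.

If $\bar K\to\infty$, put $s=\min(\bar K/4,N'/\log N')$, so that $\log s\sim\log\bar K$. Let the bump indicators $Y_j$ be i.i.d. Bernoulli$(s/N')$. The signal is in $\mathcal G_n$ with probability tending to one.

Let $Y'$ be a conditionally independent copy of $Y$ given the data. The pairs $(Y_j,Y'_j)$ are i.i.d. The probability $\rho=\mathbb P(Y_1\ne Y'_1)$ is at most $1/2$, and at least the Bayes error for one slot. Therefore
$$N'\rho\ge\inf_y\big\{(N'-s)\Phi(-y)+s\Phi(y-\mu)\big\}\to\infty.$$
Indeed, the first term diverges for $y\le(1-\epsilon/2)\sqrt{2\log N}$, and the second does for all larger $y$.

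Hence $\sum_j(Y_j-Y'_j)$ is odd with probability $\{1-(1-2\rho)^{N'}\}/2\to1/2$. An estimator has the same probability of missing $2\sum_jY_j$ as of missing $2\sum_jY'_j$. Its error probability is therefore at least $1/4-o(1)$. ∎

**Proof of Proposition 5.** Let $\bar P$ be the average of the $P_j$. Define $Q$ by drawing i.i.d. Bernoulli$(1/2)$ indicators, and then drawing $Z$ from its conditional law under $\bar P$ given those indicators. Then $Q(\tilde K>0)\le\alpha$. The total variation distance between $Q$ and $\bar P$ equals that between their indicator laws.

Put $y=\Phi(\delta)$. Under $P_j$, the log likelihood ratio of the indicators has mean $\lambda\,\mathrm{kl}(y,1/2)$ and variance
$$\lambda y(1-y)\log^2\frac y{1-y}\le C\lambda\,\mathrm{kl}(y,1/2).$$
By Chebyshev's inequality, Lemma 10 applies with $B_j=(n/\lambda)^{1-\epsilon/2}$ and $\omega\to0$. So the total variation distance tends to zero. ∎

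**Proof of Theorem 6.** Put $x=\log(6K)+b$. Use the thresholds $c=(\theta_{k-1}+\theta_k)/2$ in (2). By (4) and (8), $\tau$ has slope $\Theta$ except with probability $2Ke^{-4x}$. Except with probability $4Ke^{-4x/3}$, we also have
$$\Big|\sum_{i\in B}W_i\Big|\le\frac{\eta\Theta|B|}6+\frac x{\eta\Theta}\tag{13}$$
for all intervals $B$ with a true change point as an endpoint. The two probabilities sum to at most $e^{-b}$. Assume both events and that $\tau$ is certified. Then $\hat K=K$, and $t=\hat\tau$ has slope $\Theta$.

Suppose $\Delta=\tau_k-t_k>0$; the other case is symmetric. Put $j=\lceil2\eta\Delta\rceil\le\Delta$. The candidates $t$ and $\tau$ fit a common list of anchors, so $\Delta\le\min(L_{k-1},\ell_k)$ and $j\le|A_{k-1}|$. Consequently $B_1=(t_k-j,t_k]$ and $B_2=(t_k,\tau_k]$ both lie in the true segment $k-1$, and both occur in (2).

Move the threshold in (2) from $c$ to $\theta_{k-1}$. Both sums move in the same direction, so one of the two inequalities is preserved. For $B=B_1$ or $B=B_2$, therefore,
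$$\Big|\sum_{i\in B}W_i\Big|\ge\eta\Theta\Delta-x/\Theta.$$
Applying (13) to $B_2$ and $B_1\cup B_2$ bounds the left side by $\eta\Theta\Delta/2+2x/(\eta\Theta)$. Hence $\Delta\le6x/(\eta^2\Theta^2)$. ∎

### A.3 Proof of Theorem 7

*Step 1: deterministic reference points.* Apply Lemma 8 to the number of anchors minus one, with value $-1$ if the pilot fails. We obtain a deterministic $m$ and an event $G$, with $\mathbb P(G^c)\le2p$, on which every certified candidate has $m$ change points. If $m\le0$, all assertions follow. Assume $m\ge1$.

Fix $k\in\{0,\dots,m\}$. Apply Lemma 8 to the midpoint and to the length of $A_k$, each set to 1 when that anchor does not exist. Here the midpoint of $(a,a']$ is $(a+a')/2$. We obtain deterministic $c_k$ and $a_k\ge1$. Outside an event of probability $4p$, every certified candidate $t$ with $m$ change points satisfies, by (C1),
$$t_k+\eta\ell_k\le c_k\le t_{k+1}-\eta\ell_k,\qquad2\eta\ell_k\le a_k\le\ell_k.\tag{14}$$
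Its $k$-th segment then lies in the deterministic set $H_k$ of indices within $a_k/(2\eta)$ of $c_k$. Since $|H_k|\le2a_k/\eta$, inequality (8) gives
$$\mathbb P\Big(\max_{\text{intervals }B\subseteq H_k}\Big|\sum_{i\in B}W_i\Big|>q\sqrt{a_k}\Big)\le2e^{-q^2\eta/4}=p.$$
Let $G_k$ be the event that none of these exceptions occurs, so $\mathbb P(G_k^c)\le5p$. Substituting the true quantile in (1) gives the following.

> **(∗)** On $G\cap G_{k-1}\cap G_k$, for any certified candidate, every test at $t_k$ whose two arms lie in a single true segment accepts.

*Step 2: false discoveries.* If $\hat\tau_k$ is a false discovery, each test at $\hat\tau_k$ with $w\le1/2$ has its arms in a single true segment. On the event in (∗), this forces $r_k>1/2$. By (C3),
$$\frac{\mathrm{FD}}{\max(\hat K,1)}\le\mathbf 1_{G^c}+\frac\alpha2+\frac1m\sum_{k=1}^m\mathbf 1_{G_{k-1}^c\cup G_k^c}.$$
The expectation is at most $\alpha/2+12p\le\alpha$.

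*Step 3: a deterministic set of tests.* If $m\le K$, then $\mathbb P(\hat K>K)\le2p$. Suppose $m>K$, and set $\tau_k=n$ for $K<k\le m$.

Call $k\in\{0,\dots,m\}$ *early* if $\tau_k\le c_k$, and *late* otherwise. Call all $k<0$ early and all $k>m$ late. Partition $\mathbb Z$ into consecutive blocks of $J/2$ integers. Blocks far to the left are entirely early, and blocks far to the right are entirely late. So some block with at least $J/4$ early indices is immediately followed by one with at least $J/4$ late indices.

Let $D$ be the union of these two blocks. It is deterministic, so the event
$$G_D=G\cap\bigcap_{k\in D,\ 0\le k\le m}G_k$$
has probability at least $1-(2+5J)p\ge1-\alpha$.

*Step 4: no candidate is certified on $G_D$.* Suppose $t$ is certified. For $0\le k\le m$, let $u_k$ be $(\tau_k-t_k)/\ell_k$ clipped to $[0,1]$. Then $u_0=0$ and $u_m=1$. Extend by $u_k=0$ for $k<0$ and $u_k=1$ for $k>m$, and put
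$$w_k=\min(1-u_{k-1},u_k).$$
Then $w_k\ge\max(u_k-u_{k-1},0)$, and $w_k=0$ outside $\{1,\dots,m\}$. By (14), early indices in $D$ have $u_k\le1-\eta$, and late ones have $u_k\ge\eta$.

Let $D'$ be $D$ without its smallest element. We claim
$$\sum_{k\in D'}w_k\ge1-2\eta.\tag{15}$$
If $u_i<\eta$ for some $i$ in the first block and $u_j>1-\eta$ for some $j$ in the second, this follows by telescoping.

Otherwise, one of the two blocks contains at least $J/4$ indices with $u_k\in[\eta,1-\eta]$. Given successive such indices $i<j$, let $k\in(i,j]$ be the first index with $u_k\ge\eta$. Then $u_{k-1}\le1-\eta$, so $w_k\ge\eta$. The sum is therefore at least $(J/4-1)\eta\ge1-\eta$. This proves (15).

Finally, take $k\in D'\cap\{1,\dots,m\}$. Every test at $t_k$ with $w\le w_k$ has both arms in $(\tau_{k-1},\tau_k]$, and so accepts by (∗). Thus $r_k>w_k$. By (15), the resolutions over this nonempty set of fewer than $J$ consecutive indices sum to more than $1-2\eta$. This contradicts (C2).

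Hence $\mathbb P(\hat K>K)\le\alpha$. The remaining inequality follows from $(\hat K-K)_+/\max(\hat K,1)\le\mathbf 1\{\hat K>K\}$. ∎
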